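\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{Weight Decay Postpones Invariance to the Projection Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning trains an encoder together with a projection head and then keeps only the encoder, which retains features that the loss erases from the output. The known proof of this effect concerns two-layer diagonal networks and fails under weight decay. It leaves open why a deep encoder, which could become invariant by itself, does not. We give an answer for fully connected nonlinear networks of arbitrarily large depth and width, in which weight decay is the cause. Carrying a representation through a layer costs its dimension, and for topological reasons an invariant representation can need more dimensions than a non-invariant one. We prove that in every nearly minimum-norm solution of a contrastive objective, the encoder recovers the latent content, including the transformation applied to it, up to a bi-Lipschitz map, and discards independent style variables. The invariance is created by a head whose depth does not depend on the depth of the encoder. For a finite group of augmentations this holds if and only if every nontrivial element moves at least three dimensions. Tasks that are at chance after the head, or without a head, become learnable before it. Under a bound on spectral norms, we obtain analogous results for the spectral contrastive loss with positive weight decay, for a continuous hue augmentation, and for supervised regression.
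\end{abstract}

\section{Introduction}

Contrastive learning (CL) asks a network to give the same output on different augmentations of an input. The representation used afterwards is taken a few layers before that output, and the remaining layers, called the \emph{projection head}, are thrown away. The two representations can differ sharply. \citet{chen2020} predict which of four rotations was applied to an image with accuracy $67.6\%$ before the head and $25.6\%$ after it. Removing the head helps most when pretraining and the downstream task are misaligned \citep{bordes2023}.

\citet{xue2024} gave a rigorous explanation in two-layer models. In a linear network the first layer weights features more evenly than the second. In a diagonal nonlinear network with a suitable initialization, it can keep a feature that the output has lost. That feature is left over from initialization, and they point out that weight decay removes it.

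The main puzzle therefore remains. A deep encoder is expressive enough to minimize the loss alone, and the loss never rewards it for remembering the augmentation. Why should it carry this information through all its layers, only for the last few to erase it?

We show that a small weight norm can force it to. Passing an $r$-dimensional signal through one layer costs about $r$ in squared norm, so a deep network prefers the narrowest code from which the output can be computed. Discarding information need not make a code narrower. For example, a point $z\in\R^3$ takes three coordinates. The unordered pair $\{z,-z\}$ ranges over the cone on the projective plane, which does not embed in $\R^3$. A network that must be invariant to $z\mapsto-z$ thus does best to carry $z$ itself and identify $z$ with $-z$ at the end.

Our main result (Theorem~\ref{thm:main}) makes this precise, with no assumption on widths, initialization or conditioning. If the output separates \emph{nearby} latent points away from a set of codimension three, and the norm is nearly minimal, then all but a bounded number of final layers separate \emph{distant} points as well. We deduce exactly which finite groups of augmentations the encoder must retain in full (Theorem~\ref{thm:dichotomy}). We also separate pre-projection features from both post-projection features and training without a head (Corollary~\ref{cor:down}). Next, for networks with a bounded product of spectral norms, we characterize the hidden layers under a general loss (Theorem~\ref{thm:code}) and treat the spectral contrastive loss with positive weight decay (Theorem~\ref{thm:spectral}). Finally, we carry the results over to supervised learning.

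\section{Additional Related Work}

\textbf{Projection head.} \citet{jing2022} and \citet{gui2023} study linear heads. \citet{ouyang2025} bound the downstream information in the encoder by other mutual informations, without determining what the trained encoder contains. \citet{chaudhry2026} shows that an invariant head annihilates the augmentation directions of the encoder, assuming that the encoder has such directions. We prove that it must retain the augmentation. Identifiability results such as that of \citet{kugelgen2021}, whose content and style terminology we borrow, describe the layer at which the loss is applied. \citet{reizinger2025} list the projector as an open gap in that theory. To our knowledge, ours is the first result showing that a deep nonlinear encoder identifies latent variables that the output must lose.

\textbf{Low-rank bias of deep networks.} Small norm in deep ReLU networks promotes low rank \citep{timor2023,jacot2023a}. The work closest to our technique is \citet{jacot2023b}, who proves that norm $dL+O(1)$ and a Jacobian of rank $d$ force most weight matrices to be nearly of rank $d$. We reuse that volume argument in Appendix~\ref{app:jac}. Jacot also relates symmetry learning to the embedding dimension of the quotient, emphasizing cases where the quotient is the smaller code. His results on representations assume a bounded tangent kernel, since representations can otherwise diverge, and they do not address injectivity. Theorem~\ref{thm:main} needs no such assumption.

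\textbf{Quotient spaces.} For finite $G$, the space $\R^d/G$ is a piecewise linear manifold with boundary exactly when $G$ is generated by reflections and planar rotations \citep{lange2016}. Our threshold of three dimensions reflects this fact. It cannot be applied directly, because no layer of the network need be exactly $d$-dimensional.

\section{The Role of the Projection Head in Deep Contrastive Networks}

\textbf{Pretraining data.} We write $|\cdot|$ for the Euclidean norm. A \emph{piecewise affine} map is continuous and has finitely many polyhedral pieces.

\begin{definition}[Inputs]
The content $z$ has full support in the open ball $Z\subseteq\R^d$ of radius $R\in(0,\infty]$ about $0$. The style $\xi$ is independent of $z$ and has full support in a closed convex set $\Xi\subseteq\R^q$ with nonempty interior. The input is $x=\Psi(z,\xi)$, where $\Psi$ is piecewise affine and $1$-Lipschitz, and $z=\Gamma(x)$ for some piecewise affine $\Gamma$.
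\end{definition}

\begin{definition}[Augmentation]
Let $G$ be a closed subgroup of $O(d)$. An augmentation of $x$ is $x^+=\Psi(gz,\xi')$, with $g$ uniform on $G$ and $\xi'$ a fresh style. We call $G$ \emph{entangled} if it is finite and $\rank(g-I)\ge3$ for every $g\ne I$ in $G$.
\end{definition}

A permutation that moves at least five coordinates has $\rank(g-I)\ge 3$. So mirror images, quarter turns, cyclic shifts and channel permutations give entangled groups on all but the smallest images. The independent sign flips of \citet{xue2024} have rank one and are not entangled.

\textbf{Model.} A network of depth $L$ and arbitrary widths computes
\[
f_0=x,\qquad u_l=W_lf_{l-1}+b_l,\qquad f_l=\sigma_l(u_l)\ \ (l<L),\qquad f=f_L=u_L\in\R^k,
\]
where each $\sigma_l$ is piecewise affine and $1$-Lipschitz. Its squared norm is $\|\theta\|^2=\sum_l\|W_l\|_F^2$. We regard all layers as functions of $(z,\xi)$. When we optimize over networks, the widths are free, and the activation is ReLU if $R<\infty$. If $R=\infty$ it is parametric ReLU with trainable slopes in $[0,1]$, so that $d$ neurons can copy an unbounded vector in $\R^d$.

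\textbf{Contrastive loss.} We begin with the margin loss of \citet{hadsell2006}. With $x^-$ an independent input of content $z^-$,
\[
\cL_{M}(f)=\E|f(x)-f(x^+)|^2+\E\big(M(z,z^-)-|f(x)-f(x^-)|\big)_+^2 .
\]
On continuous data, zero loss requires a margin that shrinks for nearly equivalent inputs. Put $\Delta(z,z')=\min_{g\in G}|z-gz'|$. We allow any continuous $M$ with $c\min\{1,\Delta\}\le M\le\Delta$ for some $c\in(0,1]$. If $\Psi$ is bi-Lipschitz, the distance between the two inputs' sets of augmentations is such a margin. Section~\ref{sec:wd} treats the spectral loss, which has no margin.

\textbf{What we compare.} The head consists of the last $t$ layers. As in \citet{xue2024}, there are three representations. \emph{Pre-projection} is $f_{L-t}$ and \emph{post-projection} is $f_L$. \emph{No-projection} is the output of a network of depth $L-t$ that minimizes the loss directly.

\subsection{Small Norm Postpones Invariance to the Last Layers}

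The main theorem mentions neither a group nor a loss.

\begin{theorem}[Local separation at the output gives global separation before the head]\label{thm:main}
Let $B\ge1$ and $c\in(0,1]$, and put $E=B+2d\log(1/c)$ and $C_t=2\exp(5E/2+2\sqrt{Et})$. There is $t_0=e^{O(E)}$, depending only on $E$, with the following property. Consider any network with $\|\theta\|^2\le dL+B$ such that
\begin{enumerate}
\item[(a)] the output $f$ does not depend on $\xi$;
\item[(b)] outside a finite union $\Sigma$ of affine subspaces of codimension at least three, each point of $Z$ has a neighborhood on which $|f(z)-f(z')|\ge c|z-z'|$.
\end{enumerate}
Let $t\ge t_0$ and $l=L-t\ge1$. Then for all $|z|,|z'|<R/C_t$ and all $\xi,\xi'\in\Xi$,
\begin{gather}
C_t^{-1}|z-z'|\le|f_l(z,\xi)-f_l(z',\xi)|\le C_t|z-z'|,\label{eq:content}\\
|f_l(z,\xi)-f_l(z,\xi')|\le C_t\,(E/l)^{l/2}\,|\xi-\xi'|.\label{eq:style}
\end{gather}
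\end{theorem}

For $R=\infty$, as with Gaussian content, the conclusion holds on all of $\R^d$. The head depth $t_0$ and the distortion $C_t$ do not depend on $L$ or on the widths. The proof is in Appendices~\ref{app:jac} and~\ref{app:inj}. Its difficulty is that a network may keep a faint extra coordinate at almost no cost and amplify it later. We show that a network relying on such a coordinate contracts some pair of inputs by more than its remaining layers can undo.

\begin{theorem}[Which augmentations the encoder retains]\label{thm:dichotomy}
Let $G$ be finite and $k\ge|G|^2d$. There are constants $B_0,L_0\ge1$ such that, for every $L\ge L_0$, the infimum of $\|\theta\|^2$ over networks with $\cL_M=0$ is within $B_0$ of $dL$. Moreover:
\begin{enumerate}
\item[(i)] If $G$ is entangled, every zero-loss network whose squared norm is within $B_1$ of this infimum satisfies the conclusion of Theorem~\ref{thm:main} with $B=B_0+B_1$.
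\item[(ii)] Otherwise there are $g\ne I$ in $G$ and, for each $L\ge L_0$, a zero-loss network with $\|\theta\|^2\le dL+B_0$ in which $f_l(gz,\xi)=f_l(z,\xi)$ for all $l\ge L_0$.
\end{enumerate}
\end{theorem}

\textbf{What does the encoder learn?} The loss forbids the output to depend on either the style or the group element. A small norm treats these two differently. Style occupies extra dimensions, and by \eqref{eq:style} it is erased superexponentially fast in depth. This agrees with the observation of \citet{xue2024} that weight decay removes an independent feature destroyed by augmentation. An entangled group element occupies no extra dimension, and by \eqref{eq:content} it is kept. The encoder thus undoes the nonlinear mixing $\Psi$ and isolates $z$, while the output knows only the orbit $Gz$.

\subsection{When Does the Downstream Task Benefit?}

\begin{corollary}\label{cor:down}
In Theorem~\ref{thm:dichotomy}(i), fix $t\ge t_0$, $C=C_t$ and $\delta>0$. Take any downstream distribution with $|z|\le r<R/C$ and styles in a subset of $\Xi$ of diameter $r'$. Let the encoder depth $l=L-t\ge L_0$ satisfy $8C^2r'(E/l)^{l/2}\le\delta$.
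\begin{enumerate}
\item[(1)] If contents with different labels are at least $\delta$ apart, the nearest-neighbor rule on $n$ labeled pre-projection representations has expected error at most $(1+16C^2r/\delta)^d/n$.
\item[(2)] Suppose there are two classes, with contents within $\delta/(8C^2)$ of $z_0$ and $z_1$ respectively, where $|z_0|,|z_1|\le r$ and $|z_0-z_1|=\delta$. Then their pre-projection representations are linearly separable. After a translation, the SVM complexity $(\text{radius}/\text{margin})^2$ is at most $16C^4$.
\item[(3)] If the classes are equally likely and their content distributions are images of one another under $G$, every classifier on post-projection or no-projection representations is at chance.
\end{enumerate}
\end{corollary}

Predicting the rotation of an image that has a distinguishable upright pose falls under both (1) and (3). Such a task is learnable before the head, with a sample size independent of the encoder's depth and width. For the two alternatives it is impossible with any amount of data, even though the encoder without a head also reaches zero pretraining loss.

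\subsection{The Effect Persists with Weight Decay and the Spectral Loss}\label{sec:wd}

With positive weight decay the loss is minimized only approximately. In this subsection we restrict to networks with
\begin{equation}\label{eq:K}
\textstyle\prod_{l=1}^L\|W_l\|_{\op}\le K
\end{equation}
for a fixed $K$, as under spectral normalization. We remove the scale of each layer by setting $\hat f_l=f_l/\prod_{j\le l}\|W_j\|_{\op}$.

The first result holds for general data and losses. Let the input law $\nu$ have compact support $X$. Let $\cL$ be a continuous functional on $C(X,\R^k)$ that is bounded below, has sublevel sets bounded in $L^2(\nu)$, and has no constant minimizer. A \emph{code of dimension $r$} is a $1$-Lipschitz map $\varphi:X\to\R^r$ such that some minimizer $F$ of $\cL$ satisfies $|F(x)-F(x')|\le K|\varphi(x)-\varphi(x')|$ for all $x,x'$.

\begin{theorem}[Hidden layers are minimal codes]\label{thm:code}
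Suppose a code exists, and let $r$ be the least dimension of one. For every $\eta>0$ there are $\epsilon,C>0$ such that the following holds for all $L$ and $B\ge 0$. If a network satisfies \eqref{eq:K}, $\cL(f)\le\inf\cL+\epsilon$ and $\|\theta\|^2\le rL+B$, then all but $2B+C$ of the layers $l<L$ admit a code $\varphi$ of dimension $r$ with
\[
\Big|\,|\hat f_l(x)-\hat f_l(x')|-|\varphi(x)-\varphi(x')|\,\Big|\le\eta\qquad\text{for all }x,x'\in X.
\]
\end{theorem}

We apply this to the spectral loss \citep{haochen2021},
\[
\cL_{CL}(f)=-2\,\E\big[f(x_1^+)^\top f(x_2^+)\big]+\E\big[(f(x_1^+)^\top f(x^-))^2\big],
\]
where $x_1^+,x_2^+$ are independent augmentations of one input and $x^-$ is an augmentation of an independent input. Let $z$ be uniform on the unit ball and let $\Xi$ be compact. Each augmentation now also adds noise to $z$ before applying $g$. The noise runs, for a fixed time $s>0$, the diffusion with generator $\operatorname{div}((I-zz^\top)\nabla)$, which stays in the ball and preserves the uniform law.

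\begin{theorem}\label{thm:spectral}
Let $G$ be as in (i) or (ii) below. Fix $k$, and then $K$, sufficiently large. For each $\delta>0$ there is $\gamma>0$, and for each $\delta,\eta>0$ there are $t,\mu>0$, such that the following holds for all $L\ge2t$ and $0<\lambda\le\mu/L$. Let a ReLU network be within $\lambda$ of the infimum of $\cL_{CL}+\lambda\|\theta\|^2$ subject to \eqref{eq:K}. Then at every layer $t\le l\le L-t$ and for all $\xi,\xi'$:
\begin{enumerate}
\item[(i)] If $G$ is entangled, $|\hat f_l(z,\xi)-\hat f_l(z',\xi')|\ge\gamma$ whenever $|z|\le1-\delta$ and $|z-z'|\ge\delta$. Also $|\hat f_l(z,\xi)-\hat f_l(z,\xi')|\le\eta$ for all $z$.
\item[(ii)] If $G=\{e^{i\alpha}\}$ acts by scalars on $\R^d=\mathbb{C}^n$, where $n\ge3$ is not a power of two, then $\hat f_l(Gz,\xi)$ has diameter at least $\gamma$ whenever $\delta\le|z|\le1-\delta$.
\end{enumerate}
In contrast, every minimizer of $\cL_{CL}$ is $G$-invariant.
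\end{theorem}

Part (ii) models hue rotation of the chroma coordinates of $n$ pixels, so the mechanism extends beyond finite groups. The theorem also bears on the choice of layer, which \citet{xue2024} leave open. In case (i), every layer at a bounded distance or more from both ends has discarded the style and still carries the content.

\section{How the Same Mechanism Prevents Collapse in Supervised Learning}

Let the label be a vector $F(z)$ and the loss be $\cL_{SL}(f)=\E|f(x)-F(z)|^2$. Contents with the same label play the role of subclasses, and a zero-loss output collapses them.

\begin{corollary}\label{cor:sup}
(1) Let $F$ be piecewise affine and satisfy condition (b) of Theorem~\ref{thm:main}. For large $L$, every zero-loss network whose squared norm is within a fixed constant of the infimum satisfies the conclusion of that theorem, with $B$ independent of $L$. (2) Let $F$ be a polynomial map whose level sets are the orbits of $G$. Then Theorem~\ref{thm:spectral} holds with $\cL_{SL}$ in place of $\cL_{CL}$ and with $k$ the dimension of the label.
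\end{corollary}

Part (1) involves no symmetry. However the labels identify distant contents, the network postpones these identifications to the head.

\section{Conclusion}

We showed that a small weight norm makes an arbitrarily deep nonlinear encoder keep information that the training objective removes, and we determined the finite augmentation groups for which it keeps all of it. The head is useful because it lets the network postpone an invariance that would be expensive to carry.

Our results describe near-minimizers of population objectives. We do not prove that gradient descent finds them. The head depth is independent of $L$, but it is exponential in $E$ in Theorem~\ref{thm:main} and not explicit in Theorem~\ref{thm:spectral}, so we do not show that two or three layers suffice. Residual connections carry a signal at no cost and would need a different argument.

\appendix
\section{Theoretical Analysis}

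We use two standard facts, together with the lifting properties of coverings \citep{hatcher2002}. A locally injective continuous map between $d$-manifolds is a local homeomorphism (invariance of domain). A proper local homeomorphism between manifolds is a covering of each component that its image meets.

\subsection{Structure of the Jacobians}\label{app:jac}

Assume the hypotheses of Theorem~\ref{thm:main}. Put $A=e^{E/2}=e^{B/2}c^{-d}$, so that $c\ge1/A$. Let $s_1\ge s_2\ge\cdots$ denote singular values, padded with zeros, and let $\vol(J)=\sqrt{\det J^\top J}$. We write $J$ for the Jacobian in $z$, at fixed $\xi$, on a full-dimensional piece of $Z$ where all layers are affine. By (b), $s_d(Jf)\ge c$. Since $\sigma_l$ is $1$-Lipschitz, $Jf_l=D_l\,Ju_l$ for a matrix with $\|D_l\|_{\op}\le1$.

\textbf{The budget.} Let $v_l=\prod_{i\le d}s_i(W_l)$ and $P_l=v_1\cdots v_l$. Then
\begin{equation}\label{eq:chain}
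1\ge\vol(Jf_0)\ge\frac{\vol(Ju_1)}{P_1}\ge\frac{\vol(Jf_1)}{P_1}\ge\dots\ge\frac{\vol(Jf)}{P_L}\ge\frac{c^d}{P_L}.
\end{equation}
Following \citet{jacot2023b}, define $e_l=\|W_l\|_F^2-d-2\log v_l$. From $s^2-1-2\log s\ge(s-1)^2$ we get
\begin{equation}\label{eq:e}
e_l\ge\sum_{i\le d}(s_i(W_l)-1)^2+\sum_{i>d}s_i(W_l)^2,\qquad 0\le\sum_le_l=\|\theta\|^2-dL-2\log P_L .
\end{equation}
As $P_L\ge c^d$, this gives $\sum_le_l\le E$. It also gives $P_L\le e^{B/2}$. Hence all terms of \eqref{eq:chain} lie in $[1/A,1]$, and $\|Jf\|_{\op}\le P_L/c^{d-1}\le A$.

For $i\le j$ put
\[
\Lambda_{i,j}=\exp\Big(\sum_{i<l\le j}\sqrt{e_l}\Big)\le e^{\sqrt{E(j-i)}} .
\]
Since $s_1(W_l)\le1+\sqrt{e_l}$, for $i<j$ the layer $u_j$ is a $\Lambda_{i,j}$-Lipschitz function of $f_i$, and hence of $u_i$.

\begin{lemma}\label{lem:jac}
For $1\le i\le j\le L$ and $w\in\R^d$,
\[
|Ju_jw|\ge\frac1A\prod_{i<l\le j}s_d(W_l)\;|Ju_iw|\ge\frac{|Ju_iw|}{A^2\Lambda_{i,j}},\qquad
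\frac{c\,|w|}{\Lambda_{i,L}}\le|Ju_iw|\le A^3\Lambda_{i,L}|w| .
\]
\end{lemma}

\begin{proof}
Restrict $W_jD_{j-1}\cdots W_{i+1}D_i$ to the range of $Ju_i$. The product of its $d$ singular values is $\vol(Ju_j)/\vol(Ju_i)$, which is at least $A^{-1}\prod_{i<l\le j} v_l$ by \eqref{eq:chain}. The product of the largest $d-1$ is at most $\prod_{i<l\le j} v_l/s_d(W_l)$. Dividing gives the first inequality. For $s=s_d(W_l)$ we have $-2\log s\le e_l+1-s^2\le e_l+2\sqrt{e_l}$, and summing gives the second. The last two follow by taking $j=L$ and using $c|w|\le|Jfw|\le A|w|$.
\end{proof}

The lemma gives the upper bound in \eqref{eq:content}.

\begin{proof}[Proof of \eqref{eq:style}]
Work on a full-dimensional affine piece of $Z\times\Xi$. Let $p$ be the derivative of $f_l$ along a unit style direction $e$. Write $p=Jf_l\,\alpha+p^\perp$, with $p^\perp$ orthogonal to the range of $Jf_l$. Tracking $(d+1)$-dimensional volume through the layers gives
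\[
\vol(Jf_l)\,|p^\perp|=\vol\big([Jf_l,\ p]\big)\le P_l\prod_{j\le l}s_{d+1}(W_j).
\]
By \eqref{eq:chain}, \eqref{eq:e} and the AM--GM inequality, $|p^\perp|\le A(E/l)^{l/2}$. In the direction $(-\alpha,e)$ the derivative of $f_l$ is $p^\perp$, and by (a) that of $f$ is $-Jf\alpha$. Thus $c|\alpha|\le\Lambda_{l,L}|p^\perp|$, and
\[
|p|\le(A^4\Lambda_{l,L}^2+1)|p^\perp|\le 2A^5\Lambda_{l,L}^2(E/l)^{l/2}\le C_t(E/l)^{l/2}.
\]
Now integrate along the segment from $\xi$ to $\xi'$.
\end{proof}

\subsection{From Local to Global Injectivity}\label{app:inj}

It remains to prove the lower bound in \eqref{eq:content}. Fix $\xi$ and set
\[
Q=2A^2e^{\sqrt{3E}},\qquad m=\lceil6400A^2Q^4E\rceil,\qquad \epsilon=4A\sqrt{E/m}\le\frac1{20Q^2},\qquad t_0=m(2m+1).
\]

\textbf{A block of nearly flat layers.} Split the last $t_0$ layers into $m$ consecutive blocks of equal length. One block $I=\{i_0,\dots,i_0+2m\}$ has $\sum_{j\in I}e_j\le E/m$, and hence $\sum_{j\in I}\sqrt{e_j}\le\sqrt{3E}$. For $j\in I$ we have $s_1(W_j)\le2$, $s_d(W_j)\ge1/2$ and $s_{d+1}(W_j)\le\sqrt{E/m}$.

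Write $u_j=(\varphi_j,\psi_j)$, where $\varphi_j\in\R^d$ is the component along the top $d$ left singular vectors of $W_j$ and $\psi_j$ is the rest. For all $y,y'\in Z$,
\begin{equation}\label{eq:secant}
|\varphi_j(y)-\varphi_j(y')|\le2|u_{j-1}(y)-u_{j-1}(y')|,\qquad|\psi_j(y)-\psi_j(y')|\le\epsilon|u_{j-1}(y)-u_{j-1}(y')| .
\end{equation}
Lemma~\ref{lem:jac} gives $|J\psi_jw|\le\sqrt{E/m}\,|Ju_{j-1}w|\le\frac\epsilon2|Ju_jw|$. With the same lemma it follows that, for $i,j\in I$,
\begin{equation}\label{eq:tangent}
|J\varphi_jw|\ge\tfrac12|Ju_jw|,\qquad|J\psi_jw|\le\epsilon|J\varphi_jw|,\qquad|J\varphi_iw|\le Q|J\varphi_jw| .
\end{equation}

\begin{lemma}\label{lem:local}
The map $\varphi_{i_0}$ is locally injective at every point of $Z$, including the points of $\Sigma$.
\end{lemma}

\begin{proof}
Choose a finite hyperplane arrangement such that all layers are affine on each closed chamber. Its relatively open faces partition $\R^d$. We consider only their parts inside $Z$.

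\emph{Step 1: tangent maps.} Let $z_0$ lie in a face parallel to the linear subspace $S$. Near $z_0$, each layer satisfies $u(z_0+y)=u(z_0)+u'(y)$ for a positively homogeneous map $u'$ on $\R^d$. This \emph{tangent map} depends only on the face. It is linear on each of finitely many convex cones, all of which contain $S$. By scaling, the tangent maps satisfy the Lipschitz and Jacobian bounds above on all of $\R^d$. We denote them by the same letters as the layers.

By \eqref{eq:tangent}, the tangent map $\varphi_j$ is injective on each cone. So it is proper, and $\varphi_j^{-1}(\varphi_j(S))=S$. Also $\varphi_j(y+s)=\varphi_j(y)+\varphi_j(s)$ for $s\in S$. Suppose that the layer $\varphi_j$ is locally injective at all faces of smaller codimension. Then its tangent map is locally injective off $S$, and so
\begin{equation}\label{eq:cover}
\varphi_j:\R^d\setminus S\to\R^d\setminus\varphi_j(S)\quad\text{is a covering of each component it meets.}
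\end{equation}

\emph{Step 2: codimension at most two.} We show by induction on $h\in\{0,1,2\}$ that $\varphi_i$ is locally injective at faces of codimension at most $h$ whenever $i_0\le i\le i_0+(2-h)m$. The case $h=0$ follows from \eqref{eq:tangent}.

Let $h\in\{1,2\}$. A face of codimension $h$ contains a point outside $\Sigma$, and we pass to the tangent maps there. By (b), $|f(y)-f(y')|\ge c|y-y'|$ now holds on all of $\R^d$. By induction, \eqref{eq:cover} holds for $i\le j\le i+m$.

Suppose that $\varphi_i(y)=\varphi_i(y')$ with $y\ne y'$. Neither point lies in $S$. After translating both along $S$ and rescaling, we may assume that $\varphi_i(y)$ is a unit vector orthogonal to $\varphi_i(S)$. Let $\rho$ be the path metric in which a polygonal path has the length of its image under $\varphi_i$. Then $\rho(y,S)\ge1$.

We also have $\rho(y,y')\ge1$. Indeed, a shorter path from $y$ to $y'$ would map to a loop in the open unit ball about $\varphi_i(y)$. This ball misses $\varphi_i(S)$, so by \eqref{eq:cover} the path would be closed.

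Finally, \eqref{eq:tangent} applied along rays gives $|\psi_i(y)|,|\psi_i(y')|\le\epsilon$. Thus $y$ and $y'$ are far apart in $\rho$, but $|u_i(y)-u_i(y')|\le2\epsilon$.

We now move $y$ slightly at each layer so that the pair keeps contracting, as in shadowing arguments for hyperbolic systems. Set $y_i=y$. For $i<j\le i+m$ we construct points $y_j$ such that the distances $\delta_j=|u_j(y_j)-u_j(y')|$ satisfy
\begin{equation}\label{eq:shadow}
\delta_j\le3\epsilon\,\delta_{j-1},\qquad\rho(y_{j-1},y_j)\le2Q\delta_{j-1}.
\end{equation}
At every stage these bounds keep the total $\rho$-displacement at most $8Q\epsilon<1/2$.

Given $y_{j-1}$, we therefore have $\rho(y_{j-1},S)\ge1/2$. The segment from $y_{j-1}$ to any point of $S$ lies in one cone. So by \eqref{eq:tangent}, $\varphi_j(y_{j-1})$ is at distance at least $1/(2Q)$ from $\varphi_j(S)$. By \eqref{eq:secant}, the segment from $\varphi_j(y_{j-1})$ to $\varphi_j(y')$ has length at most $2\delta_{j-1}\le4\epsilon<1/(2Q)$, so it misses $\varphi_j(S)$. By \eqref{eq:cover} it lifts to a polygonal path starting at $y_{j-1}$. Let $y_j$ be the endpoint.

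By \eqref{eq:tangent}, this path has $\rho$-length at most $2Q\delta_{j-1}$, and $\psi_j$ changes along it by at most $2\epsilon\delta_{j-1}$. Moreover $\varphi_j(y_j)=\varphi_j(y')$, and $|\psi_j(y_{j-1})-\psi_j(y')|\le\epsilon\delta_{j-1}$ by \eqref{eq:secant}. This proves \eqref{eq:shadow}.

Let $y^*=y_{i+m}$ and $\Lambda=e^{m\sqrt{3E}}$. Since $t_0\le3m^2$, we have $\Lambda_{i_0,L}\le\Lambda$. Lemma~\ref{lem:jac} gives $\frac12\le\rho(y^*,y')\le A^3\Lambda|y^*-y'|$. Therefore
\[
\frac1{2A^4\Lambda}\le c|y^*-y'|\le|f(y^*)-f(y')|\le\Lambda\delta_{i+m}\le\Lambda(3\epsilon)^m .
\]
That is, $1\le2A^4(3\epsilon e^{2\sqrt{3E}})^m$. But $3\epsilon e^{2\sqrt{3E}}\le3/(80A^4)$, a contradiction. So the tangent map $\varphi_i$ is injective, and the induction is complete.

\emph{Step 3: codimension at least three.} Continue the induction on codimension for $\varphi_{i_0}$ alone. Both spaces in \eqref{eq:cover} are now connected and simply connected. The covering is therefore a homeomorphism, and the tangent map is injective.
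\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
We use the classical lifting argument of Hadamard and \citet{john1968}. The map $\varphi=\varphi_{i_0}$ is a piecewise affine local homeomorphism on $Z$. The singular values of its Jacobians lie between $\kappa_1=c/(2\Lambda_{i_0,L})$ and $\kappa_2=A^3\Lambda_{i_0,L}$, so its local inverses are $1/\kappa_1$-Lipschitz.

Let $D$ be the open ball of radius $\kappa_1R$ about $\varphi(0)$. Every segment from $\varphi(0)$ to a point of $D$ lifts to a path from $0$, because partial lifts are Lipschitz and stay in a compact subset of $Z$. The lifts depend continuously on the segment. They define a right inverse $\vartheta:D\to Z$ of $\varphi$, which is $1/\kappa_1$-Lipschitz since $D$ is convex.

The ball $|z|<\kappa_1R/\kappa_2$ is mapped into $D$. In this ball the set where $\vartheta(\varphi(z))=z$ is open and closed and contains $0$, so it is the whole ball. Hence $|\varphi(z)-\varphi(z')|\ge\kappa_1|z-z'|$ there. For $l=L-t<i_0$ we have $\kappa_2/\kappa_1\le C_t$, and
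\[
|f_l(z)-f_l(z')|\ge\frac{|\varphi(z)-\varphi(z')|}{\Lambda_{l,i_0}}\ge\frac{c\,|z-z'|}{2\Lambda_{l,L}}\ge\frac{|z-z'|}{C_t}.\qedhere
\]
\end{proof}

\subsection{Minimum-Norm Networks and Downstream Tasks}\label{app:dich}

\textbf{Padding.} Every piecewise affine map is computed by a ReLU network \citep{arora2018}. Take networks for a map $\alpha$ into $\R^d$ and a map $\beta$ on $\R^d$. Inserting layers $W_l=I_d$ between them computes $\beta\circ\alpha$ at any larger depth $L$. The squared norm is at most $dL$ plus that of the two networks, and the product of spectral norms is unchanged. If $R=\infty$, the activations at the junction have slope one. If $R<\infty$, then $\alpha$ will be bounded on the data, and biases shift its values into the positive orthant and back.

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Choose $w_1,\dots,w_k\in\R^d$ such that any $d$ of them are linearly independent. Consider the max filters $F_i(z)=\max_{g\in G}\langle gz,w_i\rangle$ of \citet{cahill2022}, which are piecewise affine and invariant. Given $z,z'$, at least $d$ indices share the same pair $(g,g')$ of maximizers. So $|F(z)-F(z')|\ge\kappa|gz-g'z'|\ge\kappa\Delta(z,z')$ for a constant $\kappa>0$. Rescale $F$ so that $\kappa=1$. Then $F\circ\Gamma$ has zero loss, and padding gives squared norm at most $dL+B_0$.

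Conversely, by continuity and full support, a zero-loss output is invariant under $G$, satisfies (a), and has $|f(z)-f(z')|\ge c\min\{1,\Delta(z,z')\}$. Let $\Sigma=\bigcup_{g\ne I}\ker(g-I)$. Near a point outside $\Sigma$ we have $\Delta(z,z')=|z-z'|$. Hence $s_d(Jf)\ge c$, and \eqref{eq:chain} and \eqref{eq:e} give $\|\theta\|^2\ge dL+2d\log c$. If $G$ is entangled, $\Sigma$ has codimension at least three. Then (b) holds, which proves (i).

For (ii), some $g\in G$ is a reflection or a planar rotation. We construct a piecewise linear $\pi:\R^d\to\R^d$ whose fibers are the orbits of $\langle g\rangle$. For a reflection, fold along the mirror. For a rotation of order $n$, cut the plane into $3n$ equal sectors. Send the unit vector at angle $2\pi j/(3n)$ to the one at angle $2\pi j/3$, extend linearly on each sector, and use the identity on the orthogonal complement. In both cases $F=\tilde F\circ\pi$ with $\tilde F$ piecewise affine. Now pad between $\pi\circ\Gamma$ and $\tilde F$, enlarging $B_0$ and $L_0$ as needed.
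\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:down}]
By \eqref{eq:style}, a change of style moves $f_l$ by at most $\delta/(8C)$.

(1) Partition the ball of radius $r$ into $N\le(1+16C^2r/\delta)^d$ cells of diameter at most $\delta/(4C^2)$. Representations from one cell are within $3\delta/(8C)$ of each other. Representations with different labels are at least $7\delta/(8C)$ apart. So an error requires that the test point's cell contain no training point. If the cells have probabilities $p_j$, this has probability $\sum_jp_j(1-p_j)^n\le N/n$.

(2) Fix a downstream style $\xi_0$. Class $j$ is mapped within $\delta/(4C)$ of $f_l(z_j,\xi_0)$, and these two centers are between $\delta/C$ and $C\delta$ apart. Their bisecting hyperplane has margin at least $\delta/(4C)$. All representations lie within $C\delta$ of the midpoint.

(3) A zero-loss output depends only on $Gz$, so it has the same law in every class.
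\end{proof}

\subsection{Hidden Layers Are Minimal Codes}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
The distance $|\hat f_l(x)-\hat f_l(x')|$ is nonincreasing in $l$. Thus each $\hat f_l$ is $1$-Lipschitz, and $f$ is a $K$-Lipschitz function of it. By Arzel\`a--Ascoli, any sequence of outputs with $\cL\to\inf\cL$ has a subsequence converging uniformly to a minimizer. No minimizer is constant. So for small $\epsilon$ the Lipschitz constant of $f$, and hence $\prod_l\|W_l\|_{\op}$, is at least $\epsilon$.

Let $\tau_l(p)$ be the sum of all but the $p$ largest eigenvalues of the covariance of $\hat f_l$. We claim that, for fixed $p$ and small enough $\epsilon$, the bound $\tau_l(p)\le\epsilon$ implies that $\hat f_l$ is $\eta$-close, in the sense of the theorem, to a code of dimension $p$.

Otherwise take counterexamples with $\epsilon\to0$. Split each centered $\hat f_l$ into its top $p$ principal components and a remainder. The remainder is $1$-Lipschitz and tends to zero in $L^2(\nu)$, hence uniformly on the compact support $X$. Along a subsequence the principal components converge uniformly to a map $\varphi:X\to\R^p$, and the outputs converge to a minimizer. Then $\varphi$ is a code to which the layers are eventually $\eta$-close, a contradiction.

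Fix $\epsilon$ small enough for both $p=r-1$ and $p=r$. There is no code of dimension $r-1$, so $\tau_l(r-1)>\epsilon$ for every $l$. It remains to bound the number $N$ of layers $0\le l<L$ with $\tau_l(r)>\epsilon$. Put $p_l=r+1$ if $\tau_{l-1}(r)>\epsilon$, and $p_l=r$ otherwise. In both cases $\tau_{l-1}(p_l-1)>\epsilon$.

Let $V_l=\tau_l(0)$, which is half the mean squared distance between two independent values of $\hat f_l$. Let $\hat W_l=W_l/\|W_l\|_{\op}$. Von Neumann's trace inequality gives
\[
V_{l-1}-V_l\ge\big(1-s_{p_l}(\hat W_l)^2\big)\,\tau_{l-1}(p_l-1).
\]
So $\|\hat W_l\|_F^2\ge p_l-p_l(V_{l-1}-V_l)/\epsilon$. Also $\|\hat W_l\|_F^2\ge1$, and the logarithm is increasing and $1$-Lipschitz on $[1,\infty)$. Summing over layers,
\[
\sum_l\log\|W_l\|_F^2\ge L\log r+Y,\qquad Y=N\log(1+1/r)-(r+1)V_0/\epsilon+2\log\epsilon .
\]
By AM--GM, $\|\theta\|^2\ge rLe^{Y/L}\ge rL+rY$. Thus $rY\le B$. Since $r\log(1+1/r)\ge1/2$, we get $N\le2B+C$.
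\end{proof}

\subsection{What a Minimal Code Must Contain}

In this subsection $Z$ is the open unit ball and $\bar Z$ is its closure.

\begin{lemma}\label{lem:finite}
Let $G$ be entangled. Let $\varphi:\bar Z\times\Xi\to\R^d$ be Lipschitz, and suppose that $\varphi(z,\xi)=\varphi(z',\xi')$ implies $z'\in Gz$. Then $\varphi$ does not depend on $\xi$, is injective on $Z$, and has image contained in no hyperplane.
\end{lemma}

\begin{proof}
Let $\Sigma=\bar Z\cap\bigcup_{g\ne I}\ker(g-I)$, a $G$-invariant set, and let $U=Z\setminus\Sigma$. Removing a Lipschitz image $T$ of $\Sigma$ from an open ball in $\R^d$ leaves a connected and simply connected set. Indeed, for a polyhedral path or disc $H$, the set $T-H$ has Hausdorff dimension at most $d-1$. So arbitrarily small translates of $H$ miss $T$. In particular $U$ is connected.

Each $z\in U$ has a neighborhood $V$ whose $G$-translates are disjoint. The map $\varphi(\cdot,\xi)$ is injective on $V$, hence open, which proves the last claim. For $\xi'$ near $\xi$ we therefore have $\varphi(z,\xi')=\varphi(y,\xi)$ for some $y\in V$. As $y\in Gz$, we get $y=z$. So $\varphi(z,\cdot)$ is locally constant, hence constant. By continuity this holds for all $z\in\bar Z$, and we drop $\xi$.

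The set $U_g=\{z\in U:\varphi(gz)=\varphi(z)\}$ is closed in $U$. It is also open. If $z\in U_g$ and $y$ is near $z$, then $\varphi(y)$ lies in the open set $\varphi(gV)$, and the only point of $Gy$ in $gV$ is $gy$. Hence $U_g$ is empty or equal to $U$.

Take $z\in Z$. Orbits preserve the norm, so a small open ball $D$ about $\varphi(z)$ misses $\varphi(\partial Z)$. The map
\[
\varphi:\varphi^{-1}(D)\setminus\Sigma\to D\setminus\varphi(\Sigma)
\]
is a proper local homeomorphism to a connected and simply connected set. It is thus a trivial covering.

For $z=0$, a small ball about $0$ with $\Sigma$ removed is connected, so it lies in one sheet. It is also $G$-invariant. Hence $U_g\ne U$ for $g\ne I$, and $\varphi$ is injective on $U$. For general $z$ the covering then has a single sheet. This sheet is dense in $\varphi^{-1}(D)$, so $\varphi^{-1}(D)$ is connected for every small $D$. The fiber over $\varphi(z)$ is finite and $\bar Z$ is compact, so that fiber is a single point.
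\end{proof}

\begin{lemma}\label{lem:circle}
Let $G=\{e^{i\alpha}\}$ act on $\R^d=\mathbb{C}^n$, where $d=2n$ is not a power of two. Let $\varphi:Z\to\R^d$ be continuous, with each fiber contained in an orbit. Then $\varphi$ is nonconstant on every orbit $Gz$ with $z\ne0$, and its image lies in no hyperplane.
\end{lemma}

\begin{proof}
After a radial reparametrization, the domain is $\mathbb{C}^n$. On $Y=\{(y,y'):y'\notin Gy\}$ define maps to $S^{d-1}$ by
\[
\Phi=\frac{\varphi(y)-\varphi(y')}{|\varphi(y)-\varphi(y')|},\qquad\Phi_0=\frac{y-y'}{|y-y'|}.
\]
We show that they induce the same map on $H^{d-1}$, with coefficients modulo two throughout.

Write $(y,y')=(iu+v,iu-v)$. Then $y=e^{i\alpha}y'$ exactly when $v\cos\frac\alpha2+u\sin\frac\alpha2=0$. So $Y$ consists of the pairs $(u,v)$ that are linearly independent over $\R$, and it deformation retracts onto the manifold $V$ of orthonormal pairs. The quotient $P$ of $V$ by $v\mapsto-v$ is the projectivized tangent bundle of $S^{d-1}$. Let $\ell$ be its tautological line bundle and $a=w_1(\ell)$. Let $\zeta\in H^{d-1}(P)$ be the pullback of the generator of $H^{d-1}(S^{d-1})$, so that the total Steenrod square satisfies $\mathrm{Sq}\,\zeta=\zeta$. By the Leray--Hirsch theorem, the classes $a^j$ and $a^j\zeta$ with $0\le j\le d-2$ form a basis of $H^*(P)$.

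Both $\Phi$ and $\Phi_0$ are odd in $v$, so they are nowhere vanishing sections of $\ell^{\oplus d}$. The linear homotopy between them pulls the Thom class $\mathcal U$ back to a class
\[
\omega\in H^d(P\times[0,1],P\times\{0,1\})\cong H^{d-1}(P)=\{0,\zeta\}.
\]
Thom's identity $\mathrm{Sq}\,\mathcal U=w(\ell^{\oplus d})\,\mathcal U$ \citep[\S8]{milnor1974} gives $\mathrm{Sq}\,\omega=(1+a)^d\omega$. If $\omega=\zeta$, then $\binom dj$ is even for $1\le j\le d-2$, and by symmetry for $j=d-1$. This forces $d$ to be a power of two. So $\omega=0$. On $V$ the bundle $\ell$ is trivial, and $\omega$ pulls back to the difference between the images of the generator under $\Phi^*$ and $\Phi_0^*$. The two maps therefore agree on $H^{d-1}$.

Let $S$ be the boundary of a small $(d-1)$-disc normal to the circle $Gz$ at $z$. The degree of $\Phi_0$ on $Gz\times S\subset Y$ is the linking number $\pm1$. Hence $\Phi$ has odd degree there. If $\varphi$ were constant on $Gz$, this map would factor through the $(d-2)$-sphere $S$. If $\varphi$ took values in a hyperplane, it would not be onto. In either case its degree would be zero.
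\end{proof}

\subsection{Analysis for the Spectral and Supervised Losses}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
\emph{Minimizers.} Augmentation preserves the input law $\nu$, whose support is $X=\Psi(\bar Z\times\Xi)$. The diffusion commutes with $O(d)$ and multiplies the orthogonal polynomials of degree $j$ on the ball by $e^{-j(j+d)s}$ \citep[\S5.2]{dunkl2014}. Let $T$ be the operator on $L^2(\nu)$ with $\langle h,Th'\rangle=\E[h(x_1^+)h'(x_2^+)]$. It has eigenvalue $e^{-2j(j+d)s}$ on the $G$-invariant orthogonal polynomials of degree $j$ in $z$, and it vanishes on the orthogonal complement of all these. Its rank is infinite, because all powers of $|z|^2$ are invariant.

Writing $f^{(i)}$ for the coordinates of $f$,
\[
\cL_{CL}(f)=\Big\|T-\sum_{i\le k}f^{(i)}\otimes f^{(i)}\Big\|_{HS}^2-\|T\|_{HS}^2 .
\]
By the Eckart--Young theorem, minimizers exist, and the coordinates of each one span a top-$k$ eigenspace of $T$. The invariant polynomials of a compact group separate its orbits and are finitely generated. So for large $k$, every minimizer is a polynomial map of $z$ whose level sets are exactly the orbits. Also $\cL_{CL}(f)\ge-2\|f\|_{L^2}^2+\|f\|_{L^2}^4/k$, so the loss meets the assumptions of Theorem~\ref{thm:code}.

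\emph{Codes.} For large $K$, a multiple of $\Gamma$ is a code of dimension $d$. By Lemmas~\ref{lem:finite} and~\ref{lem:circle}, no code has smaller dimension. The mean-zero codes of dimension $d$ form a compact set, by Arzel\`a--Ascoli applied to the codes and their minimizers. For each such code, the two lemmas show that the distances in the first claim of (i), or the diameters in (ii), are positive. By compactness they are all at least $2\gamma$, for some $\gamma>0$ depending on $\delta$. In case (i), every such code is also independent of $\xi$.

\emph{Norm.} A polynomial on the ball is a finite sum of terms $p(\langle w,z\rangle)$ with $|w|=1$ and $p$ a univariate polynomial. For $|y|\le1$,
\[
p(y)=p(-1)+p'(-1)(y+1)_++\int_{-1}^1p''(b)(y-b)_+\,db .
\]
Discretize the integral and balance the two weights of each neuron. This approximates a fixed minimizer uniformly by networks with one hidden layer and bounded squared norm. Padding between $\Gamma$ and these networks gives $\|\theta\|^2\le dL+B'$ for a constant $B'$, and \eqref{eq:K} holds for large $K$. So, once $L$ exceeds a constant, the infimum of the regularized objective is at most $\inf\cL_{CL}+\lambda(dL+B')$. Our network therefore satisfies
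\[
\|\theta\|^2\le dL+B'+1,\qquad\cL_{CL}(f)\le\inf\cL_{CL}+\mu(d+B'+1).
\]

\emph{Conclusion.} Apply Theorem~\ref{thm:code} with accuracy $\min\{\eta,\gamma\}$, taking $\mu$ small enough. The number of exceptional layers is bounded independently of $L$. So for large $t$ there are layers $l_1\le t$ and $l_2\ge L-t$ that are close to codes. Normalized distances are nonincreasing in depth. The lower bounds at $l_2$ thus pass to all earlier layers, and the upper bound on style at $l_1$ passes to all later ones.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
In (1), zero loss means $f=F(z)$ everywhere, so (a) and (b) hold. Padding between $\Gamma$ and $F$ bounds the infimum of the squared norm by $dL+O(1)$, and Theorem~\ref{thm:main} applies. In (2), $\cL_{SL}$ meets the assumptions of Theorem~\ref{thm:code}, and its only minimizer is a polynomial map whose level sets are the orbits. The preceding proof used nothing else about the loss.
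\end{proof}

\end{document}
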